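# A Generic Invariant-Point Theorem with Applications to Directional Error Bounds and Hamilton–Jacobi Equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the subdifferential criterion for error bounds remains valid if the distance is replaced by the minimal time function of a closed, bounded and convex set $F$ containing the origin. For a continuous function on an Asplund space, the criterion, stated with Fréchet subgradients, is equivalent to the error bound for all nonnegative levels on a residual set of points. It gives the bound at every point, for all continuous functions, exactly when $F$ is compact or has nonempty interior. The main tool is a generic invariant-point theorem. We then consider the Cauchy problem for $u_t+H(Du)=0$ without uniform continuity. Bounded continuous viscosity solutions are unique for every convex Lipschitz Hamiltonian if and only if the underlying Banach space is reflexive. In every infinite-dimensional Hilbert space, uniqueness fails for some nonconvex Lipschitz Hamiltonian.

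## 1 Introduction

A basic fact of variational analysis is that an inequality $f(x)\le 0$ has an error bound as soon as the subgradients of $f$ stay away from zero outside the solution set $S$ (see [2, 15]). Durea et al. [11] developed a directional regularity theory in which a minimal time function $T_F$ takes the place of the distance; see [12] for recent work. Long [17] extended the invariant-point theorem of Dancs et al. [9] to this setting and studied the estimate

$$T_F(x,S)\le \tau [f(x)]_+ .$$

The natural dual criterion is that $\sigma_F(-x^*)\ge 1/\tau$ for the subgradients $x^*$ of $f$ outside $S$. In [17, Theorem 4.4], its sufficiency is proved when $f$ is convex and continuous, $F$ is compact, and $0\in\operatorname{int}F$. These assumptions force the space to be finite dimensional and allow motion in every direction.

For a general $F$, the closest result is the multidirectional mean value inequality of Clarke and Ledyaev [5], extended in [1, 14, 21]. It shows that $S$ can be reached with velocities arbitrarily close to $F$. The same loss occurs in the invariance theory of [6]. Compactness of $F$, or a Lipschitz condition on $f$, removes the loss. The examples of [10, 20] show, however, that subdifferential calculus can fail in Hilbert space without some uniformity.

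In this paper we settle the question for continuous functions on Asplund spaces and all closed, bounded and convex sets $F\ni0$. The criterion always gives the exact estimate on a residual set, and this property, required for all nonnegative levels, characterizes it (Theorem 3.3). The exceptional set is empty for every continuous $f$ if and only if $F$ is compact or has nonempty interior (Theorem 3.4).

The criterion is a Hamilton–Jacobi inequality, so these results bear on viscosity solutions. In finite dimensions, continuous solutions of $u_t+H(Du)=0$ with Lipschitz $H$ are determined by their initial values [7]. The infinite-dimensional theory of Crandall and Lions [8] treats uniformly continuous solutions. Semicontinuous functions are admitted in later work such as [4, 5]. For the Cauchy problem, however, the comparison theorems known to us for general Lipschitz Hamiltonians require the initial inequality in a uniform sense. We prove that on an Asplund space the pointwise inequality suffices if $H$ is convex, Lipschitz and weak* lower semicontinuous, and the functions compared are continuous and bounded on bounded sets. We also construct different bounded continuous solutions with the same initial value: for a linear $H$ on every nonreflexive space, and for a nonconvex Lipschitz $H$ on every infinite-dimensional Hilbert space.

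The paper is organized as follows. Section 2 collects the known results that we use. Section 3 contains the generic invariant-point theorem and the two theorems on error bounds. Section 4 treats uniqueness and nonuniqueness of viscosity solutions. Section 5 gives conclusions.

## 2 Notations and Preliminaries

Let $X$ be a real Banach space with closed unit ball $B$. We write $[r]_+:=\max\{r,0\}$ and $\inf\emptyset:=+\infty$. A subset of an open set $\Omega$ is *residual* in $\Omega$ if its complement in $\Omega$ is meager. Such a subset is dense in $\Omega$.

Throughout, $F\subset X$ is closed, bounded and convex, and $0\in F$. Put $\|F\|:=\sup_{e\in F}\|e\|$ and $\sigma_F(x^*):=\sup_{e\in F}\langle x^*,e\rangle$.

**Definition 2.1** The minimal time function is given by

$$T_F(x,y):=\inf\{t\ge0\mid y\in x+tF\},\qquad T_F(x,S):=\inf_{y\in S}T_F(x,y).$$

**Remark 2.1** (i) The assumption $0\in F$ is a normalization. Replacing $F$ by $[0,1]F$ changes neither $T_F$ nor an inequality $\sigma_F(x^*)\ge\gamma$ with $\gamma>0$.

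(ii) The function $T_F(x,\cdot)$ is convex and lower semicontinuous, and $T_F$ satisfies the triangle inequality [17, Lemma 2.1]. If $e_n\in F$, $t_n\ge0$ and $\theta:=\sum t_n<+\infty$, then $\sum t_ne_n\in\theta F$.

**Definition 2.2** ([17]) Let $f:X\to\mathbb R$, $S:=\{x\mid f(x)\le0\}$ and $C_F:=\{x\mid T_F(x,S)<+\infty\}$. The inequality $f\le0$ has a *generalized global error bound* with respect to $F$ if there is $\tau>0$ such that $T_F(x,S)\le\tau[f(x)]_+$ for all $x\in C_F$.

The Fréchet subdifferential $\hat\partial f(x)$ consists of the $x^*\in X^*$ such that

$$f(y)\ge f(x)+\langle x^*,y-x\rangle-o(\|y-x\|)\quad\text{as }y\to x.$$

We put $\hat\partial^+f:=-\hat\partial(-f)$. Recall that reflexive spaces and spaces with separable dual are Asplund.

**Lemma 2.1**

(i) ([17, Corollary 4.1]) *Let $A\subset X$ be closed and let $f:A\to\mathbb R$ be lower semicontinuous and bounded below. For $x\in A$ and $\beta>0$, there is $y\in A$ which satisfies $f(y)+\beta T_F(x,y)\le f(x)$ and minimizes $f+\beta T_F(y,\cdot)$ on $A$.*

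(ii) ([13], [18, Theorem 2.33]) *Let $X$ be Asplund and let $y$ be a local minimizer of $f_1+f_2$ with finite value. Assume that both functions are lower semicontinuous and that one is Lipschitz near $y$. For each $\epsilon>0$, there are $x_i\in y+\epsilon B$ and $x_i^*\in\hat\partial f_i(x_i)$ with $\|x_1^*+x_2^*\|\le\epsilon$.*

(iii) ([3]) *For every closed subspace $Y\subset X$, there is a continuous map $P:X\to Y$ such that $P(x+y)=P(x)+y$ for all $x\in X$, $y\in Y$.*

Assertion (iii) follows by subtracting from the identity the composition of the quotient map $X\to X/Y$ with a continuous right inverse. We use it in the following way. If $(y_n^*)$ is a bounded weak* null sequence in $Y^*$, then $\xi_n:=y_n^*\circ P$ defines a continuous map $\xi:X\to c_0$ with

$$\xi_n(x+y)=\xi_n(x)+\langle y_n^*,y\rangle\quad\text{for all }x\in X,\ y\in Y. \tag{1}$$

The next lemma is a form of the approximate decrease principle of Clarke and Ledyaev [5]. We include its short proof.

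**Lemma 2.2** *Let $X$ be Asplund, let $\Omega\subset X$ be open, and let $f:\overline\Omega\to\mathbb R$ be lower semicontinuous and bounded below. Assume that*

$$\sigma_F(-x^*)\ge1\quad\text{for all }x\in\Omega,\ x^*\in\hat\partial f(x). \tag{2}$$

*Then, for $x\in\Omega$ and $\delta>0$, there are $y\in\partial\Omega$ and $t\ge0$ such that*

$$\operatorname{dist}(y,x+tF)<\delta\quad\text{and}\quad f(y)+t<f(x)+\delta.$$

*Proof* Put $m:=f(x)-\inf f$. Choose $\beta\in[1/2,1)$ and $\eta>0$ with $2m(1-\beta)<\delta$ and $2m\eta<\delta$. Let $F':=\overline{F+\eta B}$. Lemma 2.1 (i), applied to $F'$ and $A=\overline\Omega$, gives a point $y$.

The function $T_{F'}(y,\cdot)$ is convex and Lipschitz. By the triangle inequality, each of its subgradients $y^*$ satisfies $\sigma_F(y^*)\le1$. If $y\in\Omega$, Lemma 2.1 (ii) gives, for every small $\epsilon>0$, a subgradient $x^*$ of $f$ at a point of $\Omega$ with $\sigma_F(-x^*)\le\beta+\epsilon\|F\|$. This contradicts (2), so $y\in\partial\Omega$.

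Finally, $t:=T_{F'}(x,y)$ satisfies $t\le2m$. Hence $\operatorname{dist}(y,x+tF)\le t\eta<\delta$ and $f(y)+t\le f(x)+(1-\beta)t<f(x)+\delta$. □

## 3 Necessary and Sufficient Conditions for Generalized Error Bounds

Let $\Omega\subset X$ be nonempty and open, and let $f:\overline\Omega\to\mathbb R$ be bounded below. For $x\in X$, define

$$V(x):=\inf_{y\in\overline\Omega}\{f(y)+T_F(x,y)\},\qquad V_*(x):=\sup_{\delta>0}\ \inf_{x+\delta B}V.$$

Then $\inf f\le V_*\le V\le f$ on $\overline\Omega$. We call $\bar x\in\overline\Omega$ *stable* if $V_*(\bar x)=f(\bar x)$.

For each $\beta>1$, a stable point is an invariant point of the map

$$G(x):=\{y\in\overline\Omega\mid f(y)+\beta T_F(x,y)\le f(x)\},$$

that is, $G(\bar x)=\{\bar x\}$. Stability is a stronger property, because it also takes into account motions starting near $\bar x$. Our first theorem produces stable points from a generic starting point.

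**Theorem 3.1** *Let $X$ be a Banach space and let $f:\overline\Omega\to\mathbb R$ be continuous and bounded below. There is a set $R$, residual in $\Omega$, such that for all $x_0\in R$ and $\epsilon>0$ there exists a stable point $\bar x$ with*

$$f(\bar x)+T_F(x_0,\bar x)\le V_*(x_0)+\epsilon. \tag{3}$$

*Proof* By the triangle inequality, $V(x)\le V(x+te)+t$ for all $x\in X$, $t\ge0$ and $e\in F$. Consequently,

$$V_*(x)\le V_*(x+te)+t. \tag{4}$$

We claim that for every nonempty open $O\subset\Omega$ and every $\eta>0$, there are a nonempty open $O'\subset O$, $t\ge0$ and $e\in F$ such that

$$x+te\in\Omega\quad\text{and}\quad f(x+te)+t<V_*(x)+\eta\qquad\text{for all }x\in O'. \tag{5}$$

Indeed, $m:=\inf_OV$ is finite, and $V_*\ge m$ on $O$. Choose $x\in O$, $t\ge0$ and $e\in F$ with $x+te\in\overline\Omega$ and $f(x+te)+t<m+\eta$. By continuity, $x+te$ lies in the closure of the open set $W:=\{y\in\Omega\mid f(y)+t<m+\eta\}$. Thus $O':=O\cap(W-te)$ has the required properties.

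Fix $\epsilon>0$. We use the method of disjoint refinements from the Banach–Mazur game [19]. We construct families $\mathcal U_n$ of pairwise disjoint nonempty open sets whose union is dense in $\Omega$. Each $U\in\mathcal U_n$ carries a vector $v_U$ with $U+v_U\subset\Omega$.

Start with $\mathcal U_0:=\{\Omega\}$ and $v_\Omega:=0$. Given $U\in\mathcal U_n$, take a maximal disjoint family of nonempty open sets $U'\subset U$ for which (5) holds with $O'=U'+v_U$, with $\eta=2^{-n-1}\epsilon$, and with some pair $(t,e)$. Fix such a pair for each $U'$ and put $v_{U'}:=v_U+te$. By the claim, the union of this family is dense in $U$. Let $\mathcal U_{n+1}$ consist of all the sets obtained in this way.

The set $R_\epsilon:=\bigcap_n\bigcup\mathcal U_n$ is residual in $\Omega$. A point $x_0\in R_\epsilon$ belongs to a unique decreasing chain $U_n\in\mathcal U_n$. The points $x_n:=x_0+v_{U_n}\in\Omega$ satisfy $x_{n+1}=x_n+t_ne_n$ with $t_n\ge0$, $e_n\in F$ and

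$$f(x_{n+1})+t_n<V_*(x_n)+2^{-n-1}\epsilon. \tag{6}$$

Since $V_*\le f$, summation gives $f(x_{n+1})+\sum_{k\le n}t_k\le V_*(x_0)+\epsilon$. Hence $\theta_n:=\sum_{k\ge n}t_k$ is finite, and $x_n$ converges to some $\bar x\in\overline\Omega$ with $\bar x\in x_n+\theta_nF$ for all $n$. This proves (3).

By (4) and (6),

$$V_*(\bar x)\ge V_*(x_n)-\theta_n\ge f(x_{n+1})-\theta_n-2^{-n-1}\epsilon\longrightarrow f(\bar x).$$

So $\bar x$ is stable. It remains to take $R:=\bigcap_kR_{1/k}$. □

We can now remove the error in the velocity from Lemma 2.2.

**Theorem 3.2** *Let $X$ be Asplund, and let $f:\overline\Omega\to\mathbb R$ be continuous, bounded below and satisfy (2). Then, for all $x$ in a residual subset of $\Omega$,*

$$\inf_{y\in\partial\Omega}\{f(y)+T_F(x,y)\}\le f(x).$$

*Proof* Let $\lambda>1$, and let $V$ be formed with $\lambda f$ in place of $f$. We show that no $\bar x\in\Omega$ is stable for $\lambda f$.

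Choose $d>0$ with $\bar x+2dB\subset\Omega$, and let $0<\delta<d$. Lemma 2.2 gives $y=x'+te\in\partial\Omega$ with $\|x'-\bar x\|<\delta$, $e\in F$ and $f(y)+t<f(\bar x)+\delta$. In particular, $t\|F\|\ge d$. Therefore

$$V(x')\le\lambda f(y)+t\le\lambda f(\bar x)+\lambda\delta-(\lambda-1)d/\|F\|.$$

Letting $\delta\to0$, we get $V_*(\bar x)<\lambda f(\bar x)$, as required.

Apply Theorem 3.1 with $\lambda=1+1/k$ and $\epsilon=1/k$, for every $k\ge1$, and intersect the residual sets. For $x$ in the intersection, there are $y_k\in\partial\Omega$ such that

$$f(y_k)+T_F(x,y_k)\le f(x)+\frac{1+f(x)-\inf f}{k}.$$

Letting $k\to\infty$ completes the proof. □

For $f:X\to\mathbb R$ and $\tau>0$, consider the criterion

$$\sigma_F(-x^*)\ge1/\tau\quad\text{whenever }f(x)>0\text{ and }x^*\in\hat\partial f(x). \tag{7}$$

We write $S_\alpha:=\{x\mid f(x)\le\alpha\}$, so that $S=S_0$.

**Theorem 3.3** *Let $X$ be Asplund, let $f:X\to\mathbb R$ be continuous, and let $\tau>0$. The following are equivalent:*

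(i) *criterion (7) holds;*

(ii) *for all $x$ in a residual subset of $X$,*

$$T_F(x,S_\alpha)\le\tau[f(x)-\alpha]_+\quad\text{for all }\alpha\ge0; \tag{8}$$

(iii) *(8) holds for all $x$ in a dense subset of $X$.*

*Proof* [(i) ⇒ (ii)]. For each rational $\alpha\ge0$, apply Theorem 3.2 to $\tau f$ on $\Omega:=\{f>\alpha\}$, if this set is nonempty. Since $f=\alpha$ on $\partial\Omega$, the inequality in (8) holds at level $\alpha$ on a residual subset of $X$. Intersect these countably many sets. A real level is treated by approximating it from below by rational ones.

[(ii) ⇒ (iii)]. This follows from Baire's theorem.

[(iii) ⇒ (i)]. Let $f(x)>0$, $x^*\in\hat\partial f(x)$ and $0<s<f(x)$. Choose $x'$ satisfying (8) with $\|x'-x\|\le s^2$ and $f(x')\le f(x)+s^2$. There is $y=x'+te$ with $e\in F$, $0\le t\le\tau(s+2s^2)$ and $f(y)\le f(x)-s$. Since $\|y-x\|=O(s)$ and $\sigma_F\ge0$, we obtain

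$$-s\ge\langle x^*,y-x\rangle-o(s)\ge-\tau s\,\sigma_F(-x^*)-o(s)\quad\text{as }s\to0.$$

This gives (7). □

**Remark 3.1** If $f$ is locally Lipschitz, there is no exceptional set. This case needs only the classical argument. Apply Lemma 2.1 (i) to $\tau[f]_+$ with $\beta<1$. If the resulting point lies outside $S$, Lemma 2.1 (ii) contradicts (7), as in Lemma 2.2. Hence $\beta T_F(x,S)\le\tau[f(x)]_+$ for all $x$, and we let $\beta\to1$.

The next two examples explain the assumptions of Theorem 3.3. In [17, Theorem 4.4], the criterion is tested only on $C_F\setminus S$. This is not sufficient in general, even for convex functions on the plane.

**Example 3.1** Let $X=\mathbb R^2$, $F=\operatorname{conv}\{(0,0),(-1,0),(0,-1)\}$ and

$$f(x)=\max\{x_1^2+x_2,\ \tfrac12x_1^2-x_2\}.$$

Then $S=\{0\}$ and $C_F=\mathbb R^2_+$. On $C_F\setminus S$, the only subgradient is $x^*=(2x_1,1)$, so $\sigma_F(-x^*)\ge1$. Nevertheless, $T_F((t,0),S)=t$ and $f(t,0)=t^2$ for $t>0$.

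Continuity cannot be weakened to lower semicontinuity.

**Example 3.2** Let $X=\ell_2\times\mathbb R$ and $F=B_{\ell_2}\times\{0\}$, and let $(q_n)$ enumerate $\mathbb Q$. Put $f(x,q_n):=1-\sqrt{|x_n|}$, and $f(x,s):=1$ for irrational $s$. This function is lower semicontinuous. Where $0<f<1$, it decreases at rate at least $1/2$ along a signed unit vector of $\ell_2$. Where $f=1$, it drops by at least $\sqrt t$ within distance $2t$, so its subdifferential is empty. Thus (7) holds with $\tau=2$, but $C_F=\ell_2\times\mathbb Q$ is meager.

We now identify the sets $F$ for which no exceptional points occur.

**Theorem 3.4** *Let $X$ be Asplund. The following are equivalent:*

(i) *$F$ is compact or $\operatorname{int}F\ne\emptyset$;*

(ii) *every continuous $f$ satisfying (7) satisfies $T_F(x,S)\le\tau[f(x)]_+$ for all $x\in X$;*

(iii) *for every continuous $f$ satisfying (7) with some $\tau$, the inequality $f\le0$ has a generalized global error bound with respect to $F$.*

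*If (i) fails, there are a continuous $f$ satisfying (7) with $\tau=4$ and $C_F=X$, and a bounded sequence $(e_k)$, such that $f(e_k)\to0$ and $T_F(e_k,S)\ge1$ for all $k$.*

*Proof* [(i) ⇒ (ii)]. By Theorem 3.3, the estimate holds on a dense set. If $F$ is compact, then $T_F(\cdot,S)$ is lower semicontinuous, and the estimate extends to $X$. If $\operatorname{int}F\neq\emptyset$, then for all $x$ and $\epsilon>0$ the dense set contains a point $x_\epsilon\in x+\epsilon F$. Thus $T_F(x,S)\le\epsilon+\tau[f(x_\epsilon)]_+$, and we let $\epsilon\to0$.

The implication (ii) ⇒ (iii) is clear. It remains to prove the last assertion, which gives (iii) ⇒ (i). Assume that $F$ is not compact and has empty interior.

*Step 1.* Since $F$ is bounded but not totally bounded, there are $\delta>0$ and $w_m\in F$ such that

$$\operatorname{dist}(w_m,\operatorname{span}\{w_i\mid i<m\})\ge\delta\quad\text{for all }m\ge1.$$

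Let $Y$ be the closed span of $(w_m)$. Choose $z_m^*\in Y^*$ of norm at most $1/\delta$ which equals $1$ at $w_m$ and vanishes at $w_i$ for $i<m$. The sequence $(z_m^*)$ is weak* null. Put

$$e_n:=w_{2n-1},\qquad e_n':=w_{2n},\qquad y_n^*:=z_{2n-1}^*-\big(1+\langle z_{2n-1}^*,w_{2n}\rangle\big)z_{2n}^*.$$

By (1), we obtain a continuous map $\xi:X\to c_0$ such that

$$\xi_n(x+te_n)=\xi_n(x)+t,\qquad \xi_n(x+te_n')=\xi_n(x)-t.$$

*Step 2.* Put $E_n:=2F+\operatorname{span}\{e_n,e_n'\}$ and $d_n:=\operatorname{dist}(\cdot,E_n)$. The set $E_n$ is closed and convex. It is covered by the nowhere dense sets $(2+4k)F-k(e_n+e_n')$, $k\ge1$, so it has empty interior.

Given $x\in X$, choose $x'\notin E_n$ within distance $1/n$ of $x$. Choose a norm-one functional $y^*$ with $\langle y^*,x'\rangle\ge\sup_{E_n}y^*$, and then $z$ with $\|z\|\le2/n$ and $\langle y^*,z\rangle\ge1/n$. The point $x'':=x'+z$ satisfies

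$$\|x''-x\|\le3/n\quad\text{and}\quad d_n(x'')\ge1/n. \tag{9}$$

*Step 3.* Define

$$\phi_n:=\Big[\,|\xi_n|-\frac1{n^2d_n}\Big]_+\ \text{ off }E_n,\qquad \phi_n:=0\ \text{ on }E_n,\qquad \phi:=\sup_n\phi_n.$$

Each $\phi_n$ is continuous and $0\le\phi_n\le|\xi_n|$. Since $\xi$ is continuous into $c_0$, the function $\phi$ is finite and continuous, and the supremum is attained at every point. Moreover, $\phi=0$ on $2F$.

The function $d_n$ is constant in the directions $e_n$ and $e_n'$. Hence, for $x\notin E_n$, taking $e=e_n$ if $\xi_n(x)\ge0$ and $e=e_n'$ otherwise, we have

$$\phi(x+te)\ge|\xi_n(x)|-\frac1{n^2d_n(x)}+t\quad\text{for all }t\ge0. \tag{10}$$

Put

$$\psi(x):=\min\Big\{1,\ \inf_k\Big(\frac{\|x-e_k\|}{4\|F\|}+\frac1k\Big)\Big\},\qquad f:=\psi-\sqrt\phi.$$

The function $\psi$ is Lipschitz with constant $1/(4\|F\|)$. It is positive everywhere because the points $e_k$ are $\delta$-separated.

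*Step 4.* We verify (7). Let $f(x)>0$, so that $\phi(x)<1$.

If $\phi(x)>0$, apply (10) with an index attaining the supremum. This gives $e\in F$ with $\phi(x+te)\ge\phi(x)+t$ for all $t\ge0$. Every $x^*\in\hat\partial f(x)$ then satisfies

$$\langle x^*,e\rangle\le\frac14-\frac1{2\sqrt{\phi(x)}}\le-\frac14.$$

If $\phi(x)=0$, let $t>0$ and take $n\ge3/t$. By (9) and (10), there is $y$ with $\|y-x\|\le(1+\|F\|)t$ and $\phi(y)\ge t/2$. Thus $f(y)-f(x)\le O(t)-\sqrt{t/2}$, and $\hat\partial f(x)=\emptyset$.

*Step 5.* On $e_k+F\subset2F$ we have $f=\psi>0$. Hence $T_F(e_k,S)\ge1$, while $0<f(e_k)\le1/k$.

Finally, let $x\in X$. Since $F$ is bounded and $e_2\notin\operatorname{span}\{e_1,e_1'\}$, we have $x+se_2\notin E_1$ for large $s>0$. By (10), there are $e\in F$ and $t\ge0$ with $\phi(x+se_2+te)\ge1$. This point belongs to $S$, so $C_F=X$. □

**Remark 3.2** Condition (i) fails for the positive part of the unit ball of $\ell_2$, and for the unit ball of any infinite-dimensional proper closed subspace. Theorem 3.3 still applies to these sets of directions. The failures of subdifferential calculus in [10, 20] are the closest predecessors of the construction above.

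## 4 Applications

Let $H:X^*\to\mathbb R$ be Lipschitz. We consider the equation

$$u_t+H(Du)=0\quad\text{on }(0,\infty)\times X. \tag{14}$$

Let $u:[0,\infty)\times X\to\mathbb R$ be continuous. It is a *supersolution* if $a+H(p)\ge0$ for all $(a,p)\in\hat\partial u(t,x)$ with $t>0$. It is a *subsolution* if $a+H(p)\le0$ for all $(a,p)\in\hat\partial^+u(t,x)$ with $t>0$. It is a *viscosity solution* if it is both.

### 4.1 Uniqueness of Continuous Viscosity Solutions

An inequality between two continuous functions needs to be checked only on a dense set. This is why the generic estimate of Theorem 3.2 leads to a comparison at every point.

**Theorem 4.1** *Let $X$ be Asplund and let $H$ be convex, Lipschitz and weak\* lower semicontinuous. Let $u$ be a continuous subsolution of (14) which is bounded above on bounded sets. Let $v$ be a continuous supersolution which is bounded below on bounded sets. If $u(0,\cdot)\le v(0,\cdot)$, then $u\le v$.*

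*Proof* Adding the same linear function of $t$ to $u$ and $v$, and a suitable constant to $H$, we may assume that $H(0)=-1$. Put

$$L(w):=\sup_{p\in X^*}\{\langle p,w\rangle-H(p)\}\quad\text{for }w\in X.$$

Then $L\ge1$, and $\|w\|\le K$ on $\operatorname{dom}L$, where $K$ is a Lipschitz constant of $H$. By convexity and weak* lower semicontinuity,

$$H(p)=\sup_{w\in X}\{\langle p,w\rangle-L(w)\}.$$

Define

$$F:=\{-(s,z)\in\mathbb R\times X\mid s\ge0,\ \langle p,z\rangle-sH(p)\le1\text{ for all }p\in X^*\}.$$

This set is closed and convex. It consists of $0$ and the points $-(s,sw)$ with $s>0$ and $sL(w)\le1$. Hence it is bounded, and

$$T_F\big((t,x),(t-s,x-sw)\big)=sL(w)\quad\text{for }s>0.$$

Let $(a,p)\in\hat\partial v(t,x)$ with $t>0$, and let $\epsilon>0$. Since $a+H(p)\ge0$ and $L\ge1$, there is $w\in\operatorname{dom}L$ with $a+\langle p,w\rangle\ge(1-\epsilon)L(w)$. As $-(1,w)/L(w)\in F$, it follows that $\sigma_F(-(a,p))\ge1$.

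Fix $\rho>0$ and apply Theorem 3.2 in the Asplund space $\mathbb R\times X$ to $v$ on

$$\Omega:=(0,\rho)\times\{x\mid\|x\|<(K+1)\rho\}.$$

From a point $(t,x)\in\Omega$ with $\|x\|<\rho$, the only boundary points reachable in finite time are $(0,x-tw)$ with $w\in\operatorname{dom}L$. Since $\rho$ is arbitrary,

$$\inf_w\{v(0,x-tw)+tL(w)\}\le v(t,x)\quad\text{on a dense subset of }(0,\infty)\times X. \tag{15}$$

Next, fix $w\in\operatorname{dom}L$ and put $F_w:=[0,1](-1,-w)$ and $f(t,x):=(L(w)+1)t-u(t,x)$. A subgradient of $f$ has the form $z^*=(L(w)+1-a,-p)$ with $(a,p)\in\hat\partial^+u(t,x)$. Therefore

$$\sigma_{F_w}(-z^*)\ge L(w)+1-a-\langle p,w\rangle\ge1-(a+H(p))\ge1.$$

Theorem 3.2, applied on the same sets $\Omega$, gives

$$u(t,x)\le u(0,x-tw)+tL(w) \tag{16}$$

on a dense set, and hence everywhere by continuity. Now (15), (16) and the initial inequality give $u\le v$ on a dense set. Continuity completes the proof. □

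### 4.2 Failure of Uniqueness

The two counterexamples below share one construction. Let $\ell\in X^*$, and let $g_1\ge g_2\ge\cdots$ be continuous functions on $X$ which tend to zero pointwise. Put $\mu(r):=\min\{r,1\}$ and

$$b_n(t,x):=\mu(t+g_n(x))-\mu(t+g_{n+1}(x))\ge0.$$

For $|c|\le1$, define

$$u_c(t,x):=c\,\mu(t)+\sum_{n=1}^\infty b_n(t,x)\cos(n\ell(x)). \tag{17}$$

Since $\sum_{n\ge N}b_n\le g_N$, each $u_c$ is continuous. Moreover, $|u_c|\le1$. The functions $u_c$ are pairwise different and have the same value at $t=0$.

**Lemma 4.1** *Let $x\in X$ and let $(h_N)$ be a bounded sequence in $X$. Assume that for every $\theta\in(0,1)$ and every real sequence $\lambda_N\to0$, there are $z_N\in X$ such that*

$$\|z_N-x-\theta h_N\|\to0,\qquad \ell(z_N)=\ell(x)+\lambda_N,$$

$$\delta_N:=\sup_n\big|g_n(z_N)-g_n(x)-\theta\,\mathbf 1_{\{n\le N\}}\big|\to0.$$

*Then, for $t>0$ and $|c|\le1$,*

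$$a\ge\limsup_N\langle p,h_N\rangle\quad\text{if }(a,p)\in\hat\partial u_c(t,x),$$

$$a\le\liminf_N\langle p,h_N\rangle\quad\text{if }(a,p)\in\hat\partial^+u_c(t,x).$$

*Proof* Let $0<\theta<\min\{t,1\}$ and $\kappa\in\{-1,1\}$. Choose $|\lambda_N|\le\pi/N$ with $\cos(N(\ell(x)+\lambda_N))=\kappa$, and take the corresponding points $z_N$.

For fixed $n$, the $n$th term of the series for $u_c(t-\theta,z_N)$ tends to the $n$th term of the series for $u_c(t,x)$. For $m<N$, we have

$$\sum_{m\le n<N}b_n(t-\theta,z_N)\le g_m(x)+2\delta_N,\qquad \sum_{n>N}b_n(t-\theta,z_N)\le g_{N+1}(x)+\delta_N.$$

Also, $b_N(t-\theta,z_N)\to\mu(t)-\mu(t-\theta)$. It follows that

$$\lim_Nu_c(t-\theta,z_N)=u_c(t,x)+(\kappa-c)\big(\mu(t)-\mu(t-\theta)\big).$$

For $\kappa=-1$, this limit is at most $u_c(t,x)$. Since $(h_N)$ is bounded, a subgradient $(a,p)$ therefore satisfies

$$0\ge-\theta a+\theta\limsup_N\langle p,h_N\rangle-o(\theta)\quad\text{as }\theta\to0.$$

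This proves the first assertion. The second follows in the same way from $\kappa=1$. □

**Theorem 4.2** *For a Banach space $X$, the following are equivalent:*

(i) *$X$ is reflexive;*

(ii) *for every convex Lipschitz $H$, two bounded continuous viscosity solutions of (14) with the same initial value coincide;*

(iii) *the same holds for every continuous linear $H$.*

*Proof* A reflexive space is Asplund, and every continuous convex function on its dual is weak* lower semicontinuous. So (i) ⇒ (ii) follows from Theorem 4.1. The implication (ii) ⇒ (iii) is clear.

Suppose that $X$ is not reflexive. By a theorem of James [16], there are bounded sequences $(w_n)_{n\ge0}$ in $X$ and $(y_k^*)_{k\ge0}$ in $X^*$ with

$$\langle y_k^*,w_n\rangle=1\ \text{ for }k\le n,\qquad \langle y_k^*,w_n\rangle=0\ \text{ for }k>n.$$

Let $Y$ be the closed span of $\{w_n\mid n\ge1\}$. The functional $\ell:=y_0^*-y_1^*$ vanishes on $Y$, and $\ell(w_0)=1$. The restrictions of $y_k^*$, $k\ge1$, to $Y$ form a weak* null sequence. Let $\xi:X\to c_0$ be the associated map in (1), and put $g_n:=\sup_{k\ge n}\xi_k$.

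We verify the assumption of Lemma 4.1 with $h_N:=w_N$ and $z_N:=x+\lambda_Nw_0+\theta w_N$. The first two conditions are immediate. By (1) and the continuity of $\xi$, the sequence $\xi(z_N)$ differs by $o(1)$ in $c_0$ from

$$(\xi_1(x)+\theta,\dots,\xi_{N-1}(x)+\theta,\ \theta,\ 0,0,\dots).$$

Taking suprema over tails gives $\delta_N\to0$.

Let $w^{**}\in X^{**}$ be a weak* cluster point of $(w_N)$, and put $H(p):=-\langle w^{**},p\rangle$. By Lemma 4.1, every $u_c$ is a viscosity solution of (14). Thus (iii) fails. □

A Hilbert space offers no direction in the bidual that is missing from the space. In its place we use a vector of infinite norm. We arrange that each subgradient is supported on a set of coordinates on which this vector has norm at most $\sqrt3$.

**Theorem 4.3** *Let $X$ be an infinite-dimensional Hilbert space. There are a Lipschitz, positively homogeneous Hamiltonian $H$ and a continuum of bounded continuous viscosity solutions of (14) with the same initial value.*

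*Proof* It suffices to treat a separable space, since both $H$ and the solutions can be composed with an orthogonal projection. Let $X=X^*=\ell_2(\Gamma)$, where

$$\Gamma:=\{0\}\cup\{(n,j)\mid1\le j\le n\}.$$

Put $\ell(x):=x_0$. We call $x^{(n)}:=(x_{n,j})_{1\le j\le n}$ the $n$th block of $x$.

*Step 1: the functions $g_n$.* Put $\beta_{n,j}:=4^{-j}$ for $j<n$, and $\beta_{n,n}:=0$. For $r\ge0$, define

$$\Phi_n(x,r):=\min\Big\{r+1,\ \min_{1\le j\le n}\max\{r+\beta_{n,j},\ 2^jx_{n,j}\}\Big\}. \tag{18}$$

This function is continuous, it is nondecreasing and $1$-Lipschitz in $r$, and $r\le\Phi_n(x,r)\le r+1$. We claim that

$$\Phi_n(x,r)^3-r^3\le12\,\|x^{(n)}\|^2. \tag{19}$$

Let $r':=\Phi_n(x,r)$ and assume that $\alpha:=r'-r>0$. Let $j$ be the least index with $\beta_{n,j}<\alpha$. Then $\alpha\le4^{1-j}$, and (18) forces $2^jx_{n,j}\ge r'$. Hence $r'^3-r^3\le3\alpha r'^2\le12x_{n,j}^2$, which proves (19).

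For $n\le N$, put

$$g_n^N(x):=\Phi_n\big(x,\Phi_{n+1}(x,\dots,\Phi_N(x,0)\dots)\big).$$

These functions are nondecreasing in $N$. By (19), they are bounded by

$$\epsilon_n(x):=\Big(12\sum_{k\ge n}\|x^{(k)}\|^2\Big)^{1/3}.$$

Their limits $g_n$ satisfy

$$g_n(x)=\Phi_n(x,g_{n+1}(x)),\qquad 0\le g_n-g_n^N\le g_{N+1}\le\epsilon_{N+1}.$$

The functions $\epsilon_N$ are continuous and tend to zero pointwise. Thus each $g_n$ is continuous, and $g_n\downarrow0$. Note that $g_n$ depends only on the blocks with index at least $n$. Define $u_c$ by (17).

*Step 2: the supports of the subgradients.* Fix $x$ and put $\alpha_n:=g_n(x)-g_{n+1}(x)\in[0,1]$. Define

$$I:=\{(n,j)\mid\beta_{n,j}\le\alpha_n\},\qquad I':=\{(n,j)\in I\mid g_{n+1}(x)<1\}.$$

For each $n$, the sum of $4^{-j}$ over those $j$ with $(n,j)\in I$ is at most $\frac43\alpha_n+4^{-n}$. The indices $n$ with $g_{n+1}(x)<1$ form a tail of the integers, and the sum of the corresponding $\alpha_n$ is less than $2$. Therefore

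$$\sum_{(n,j)\in I}4^{-j}\le\tfrac43g_1(x)+\tfrac13,\qquad \sum_{(n,j)\in I'}4^{-j}\le3. \tag{20}$$

Suppose that we change a single coordinate $x_{n,j}$ with $(n,j)\notin I'$. If $(n,j)\notin I$, the $j$th term of (18) at $r=g_{n+1}(x)$ exceeds $g_n(x)$ whatever the value of this coordinate. So no $g_k$ changes. If $g_{n+1}(x)\ge1$, only the $g_k$ with $k\le n$ can change, and these remain at least $1$.

In both cases $u_c(t,x)$ is unchanged. Hence every $(a,p)$ in $\hat\partial u_c(t,x)$ or in $\hat\partial^+u_c(t,x)$ satisfies

$$p_{n,j}=0\quad\text{for all }(n,j)\notin I'. \tag{21}$$

*Step 3: the assumption of Lemma 4.1.* Let $h_N$ have entry $2^{-j}$ at each $(n,j)\in I$ with $n<N$ and at each $(N,j)$, and zero elsewhere. This sequence is bounded by (20).

Given $\theta\in(0,1)$ and $\lambda_N\to0$, obtain $z_N$ from $x+\theta h_N$ by adding $\lambda_N$ to the coordinate $0$ and replacing each entry $(N,j)$ by $2^{-j}(g_N(x)+\theta)$. Then $\ell(z_N)=\ell(x)+\lambda_N$, and

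$$\|z_N-x-\theta h_N\|\le|\lambda_N|+g_N(x)+\|x^{(N)}\|\to0.$$

For $n>N$, we have $g_n(z_N)=g_n(x)$. For $N$ so large that $\alpha_N+\theta\le1$, formula (18) gives $g_N(z_N)=g_N(x)+\theta$, the minimum being attained at $j=N$.

Let $n<N$ and assume that $g_{n+1}(z_N)=g_{n+1}(x)+\theta$. In passing from $x$ to $z_N$, the term $r+1$ of (18) and the terms with $(n,j)\in I$ increase by exactly $\theta$. The other terms exceed $g_n(x)$ at $x$ and exceed $g_n(x)+\theta$ at $z_N$. Hence $g_n(z_N)=g_n(x)+\theta$. By downward induction, $\delta_N=0$ for all large $N$, and Lemma 4.1 applies.

*Step 4: the Hamiltonian.* Define

$$\Sigma:=\Big\{p\in X\ \Big|\ \sum_{(n,j):\,p_{n,j}\ne0}4^{-j}\le3\Big\},\qquad H_0(p):=-\sum_{n,j}2^{-j}p_{n,j}\quad\text{for }p\in\Sigma.$$

The Cauchy–Schwarz inequality shows that the series converges absolutely. Applied on the union of two supports, it also gives $|H_0(p)-H_0(q)|\le\sqrt6\,\|p-q\|$ for $p,q\in\Sigma$. Thus

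$$H(p):=\inf_{q\in\Sigma}\{H_0(q)+\sqrt6\,\|p-q\|\}$$

is a Lipschitz, positively homogeneous extension of $H_0$ to $X$.

Let $(a,p)$ belong to $\hat\partial u_c(t,x)$ or to $\hat\partial^+u_c(t,x)$, with $t>0$. By (20) and (21), we have $p\in\Sigma$ and $\langle p,h_N\rangle\to-H(p)$. Lemma 4.1 now gives $a+H(p)\ge0$ in the first case and $a+H(p)\le0$ in the second. So every $u_c$ with $|c|\le1$ is a viscosity solution. □

**Remark 4.1** By Theorem 4.2, the Hamiltonian in Theorem 4.3 is not convex. Thus uniform continuity cannot simply be replaced by continuity in the uniqueness theory of [8], even for bounded solutions on a Hilbert space and Hamiltonians depending only on the gradient. Theorem 4.2 also shows that weak* lower semicontinuity cannot be omitted from Theorem 4.1.

## 5 Conclusions

For continuous functions on Asplund spaces and closed, bounded and convex dynamics containing the origin, the Fréchet subdifferential criterion characterizes directional error bounds at all nonnegative levels on a residual set. It gives the bound everywhere, for all such functions, exactly when the dynamics is compact or has nonempty interior.

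The generic estimate yields uniqueness of bounded continuous viscosity solutions for convex Lipschitz Hamiltonians on reflexive spaces, and neither convexity nor reflexivity can be dropped. We have not treated the existence of continuous solutions or Hamiltonians depending on the state. We also leave open whether Theorem 4.3 holds in every infinite-dimensional reflexive space.
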